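# Language Model Alignment with Attention: A Sharp Threshold for the Optimality of Best-of-$n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** KL-constrained RL and best-of-$n$ sampling are two standard ways to align a language model (LM). For responses of length $m$ and $n=\exp(m\delta)$, their output distributions are known to be within $o(m)$ in KL divergence when the tokens are i.i.d. [1] or Markov [2]. We determine when this equivalence holds for transformers with fixed weights. The answer depends only on the *mean attention distance* $\ell_m$ of the positional bias: the equivalence holds for all weights if and only if $\ell_m=o(m)$. It therefore holds for sliding windows and ALiBi, and fails for ordinary full attention. Adding an arbitrarily weak attention head to a generic Markov chain already destroys it. We also prove that the unnormalized divergence is $O(\ell_m+\log m)$ at every depth. This is sharp for all biases that decay as a power $\alpha$ of the distance, where the worst-case order is $m$, $m/\log m$, $m^{2-\alpha}$ or $\log m$ according as $\alpha<1$, $\alpha=1$, $1<\alpha<2$ or $\alpha\ge2$.

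## I. Introduction

An autoregressive LM assigns a distribution $Q$ to the responses to a prompt. Alignment seeks a nearby distribution with a larger expected reward. KL-constrained reinforcement learning (RL) targets the best distribution within a KL budget, which is an exponential tilt of $Q$. The best-of-$n$ algorithm draws $n$ responses and keeps one of largest reward, at a KL cost of at most $\log n$ [3].

Best-of-$n$ is nearly optimal for the win rate [4], and in experiments it also tracks the optimal tradeoff between reward and KL divergence [5]. Yang et al. [1] gave an explanation for i.i.d. tokens and additive rewards: with $n=\exp(m\delta)$, the KL divergence between the two aligned distributions is $o(m)$. Balasundaram and Rameshwar [2] asked whether this survives memory, and proved that it does for finite Markov chains with rewards on adjacent pairs. A finite-$n$ bound for general models appears in [6], but its prefactor is exponential in the range of the reward, which here grows with $m$.

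The Markov result keeps the context length fixed while $m$ grows. A transformer attends to the whole response, so its context grows with $m$. This leaves a basic question open: *Do the two alignment methods agree for transformers?* Since an $o(m)$ statement does not distinguish short memory from long memory, there is also a quantitative question: *How large can the divergence be, and which feature of the architecture determines it?*

**Our Contributions.** We answer the first question with a necessary and sufficient condition on the architecture. We answer the second with an upper bound for all depths and matching lower bounds for all power-law biases.

The two answers have one explanation. KL-constrained RL can randomize between a likely response and an unlikely, better one, and pay the average cost. Best-of-$n$ has to find a single response of intermediate cost. Such a response can be made by splicing the two together, and attention charges up to order $\ell_m$ in log-probability for a splice.

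The fact that conditioning and tilting can disagree when a rate function is not convex is classical in statistical mechanics [7]. Attention has been described as a history-dependent Markov chain in [8], [9], and large deviations of such chains are studied in [10], [11]. Our upper bound borrows the idea of exchanging the tails of two paths from [12]. One of our lower bounds embeds Dyson's long-range Ising chain [13] in an aligned LM. Some proofs are given in the appendices.

## II. Problem Formulation and Our Results

### A. Notation and Assumptions

Let $V$ be a finite vocabulary, and represent the fixed prompt by a symbol $y_0$. A response is $y=(y_1,\dots,y_m)\in V^m$. Throughout,
$$Q(y)=\prod_{t=1}^m Q(y_t\mid y_{<t})>0,\qquad r(y)=\sum_{t=1}^m r_t(y_{\le t}),\qquad 0\le r_t\le1 .$$
Logarithms are natural. The positive constants $c,C$ and the constants in asymptotic notation may depend on the LM, the reward and $\delta$, but not on $m$.

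A *kernel* is a sequence $1=w_0\ge w_1\ge\dots\ge0$. It adds the bias $\log w_i$ to the attention score at distance $i$. Put
$$W_t=\sum_{i=0}^t w_i,\qquad \ell_m=\frac1{W_m}\sum_{i=0}^m i\,w_i .$$
We call $\ell_m$ the *mean attention distance*.

An *attention network* with kernel $w$ and depth $H$ starts from $h^0_t=e(y_t)$. In layer $j=1,\dots,H$ it computes
$$u_t=\frac{\sum_{s=0}^t w_{t-s}\,e^{g(h^{j-1}_t,h^{j-1}_s)}\,v(h^{j-1}_s)}{\sum_{s=0}^t w_{t-s}\,e^{g(h^{j-1}_t,h^{j-1}_s)}},\qquad h^j_t=F(h^{j-1}_t,u_t). \tag{1}$$
With several heads, $u_t$ is the concatenation of their outputs. The maps $e,g,v,F$ may depend on the layer, the head and the positions. They are uniformly bounded and uniformly Lipschitz on the inputs that they receive.

**Assumption II.1.** The next-token distribution is $Q(\cdot\mid y_{\le t})=\operatorname{softmax}(z(h^H_t))$, where $h^H_t$ comes from an attention network with kernel $w$, and $z$ is bounded and Lipschitz.

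**Assumption II.2.** Either the reward is *local*, meaning that $r_t$ depends on a bounded number of the latest tokens, or $r_t$ is a fixed Lipschitz function of the top state at position $t$ of a second attention network with kernel $w$.

Standard softmax transformers with fixed weights and bounded position encodings satisfy Assumption II.1, since their states stay in compact sets that do not depend on $t$. Full attention has $w\equiv1$, and this includes rotary encodings, which can be absorbed into $g$. A sliding window has $w_i=\mathbf 1\{i<k\}$, ALiBi [14] has $w_i=e^{-ai}$, and a logarithmic bias [15] has $w_i=(1+i)^{-\alpha}$.

### B. Problem Formulation

**KL-constrained RL:** The optimal reward at budget $\Delta$ is
$$R(\Delta)=\max\{\mathbb E_q r:\ d_{KL}(q,Q)\le\Delta\}. \tag{KL-RL}$$
The function $R$ is concave, and $R(0)=\mathbb E_Qr$. For $\gamma\ge0$, let $\Lambda(\gamma)=\log\mathbb E_Qe^{\gamma r}$ and $q_\gamma=Qe^{\gamma r-\Lambda(\gamma)}$. Every distribution $\pi$ satisfies
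$$0\le d_{KL}(\pi,q_\gamma)=d_{KL}(\pi,Q)-\gamma\,\mathbb E_\pi r+\Lambda(\gamma). \tag{2}$$
In particular, $\gamma R(\Delta)\le\Delta+\Lambda(\gamma)$. If $R(\Delta)<\max r$, then $Q(r=\max r)<e^{-\Delta}$, and the maximizer is the tilt $q_\beta$ with $d_{KL}(q_\beta,Q)=\Delta$ [1, Lemma 1].

**Best-of-$n$:** Let $q^{\rm best}$ be the law of a response of largest reward among $n$ independent samples from $Q$, with any tie-breaking rule. Since $q^{\rm best}\le nQ$, it is feasible at budget $\log n$.

As in [1], [2], we fix $\delta>0$, take $n=\lceil e^{m\delta}\rceil$, and compare the methods at budget $\log n$. We call $\delta$ *unsaturated* if
$$\liminf_{m\to\infty}\tfrac1m\big(\max r-R(\log n)\big)>0.$$
This ensures that $q_\beta$ exists for large $m$. Define
$$G_m=R(\log n)-\mathbb E_{q^{\rm best}}r,\qquad D_m=d_{KL}(q^{\rm best},q_\beta),\qquad D^*_m=\inf_{\gamma\ge0}d_{KL}(q^{\rm best},q_\gamma).$$
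Thus $G_m\ge0$ is the reward lost by best-of-$n$, and $D^*_m\le D_m$ is its divergence from the whole tilted family. The two questions become:

*(Q1)* For which kernels is $D_m=o(m)$ for all LMs and rewards?

*(Q2)* What is the worst-case order of $G_m$ and $D_m$?

### C. Our contributions towards (Q1)

**Theorem II.1.** For a kernel $w$, the following are equivalent.

- (a) $\ell_m=o(m)$.
- (b) $mw_m/W_m\to0$.
- (c) $G_m=o(m)$ for all LMs and rewards satisfying Assumptions II.1 and II.2, and all $\delta>0$.
- (d) $D_m=o(m)$ for all such LMs and rewards, and all unsaturated $\delta$.

Failure needs neither depth nor large weights. Let $P$ be any transition matrix with positive entries such that $P_{aa}>P_{bb}$ for some tokens $a,b$. Start from $y_0=b$, and add one copying head of strength $\lambda>0$:
$$Q(o\mid y_{\le t})\propto P_{y_to}\,e^{\lambda u_t(o)},\qquad u_t(o)=\sum_{s=0}^t\frac{w_{t-s}}{W_t}\mathbf 1\{y_s=o\},\qquad o\in V. \tag{3}$$
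This is a one-layer network with linear logits. At $\lambda=0$ it is a Markov chain.

**Theorem II.2.** For every such $P$ and all $\lambda,\rho>0$, there are a pair reward $r_t=r(y_{t-1},y_t)$ and an unsaturated $\delta$ such that the LM (3) has $G_m\ge cm$ and $D^*_m\ge cm$ for all large $m$ with $mw_m/W_m\ge\rho$.

The rewards here are of the form used in [2]. Hence the Markov equivalence is unstable under an arbitrarily small amount of full attention. With stronger attention, best-of-$n$ can miss almost all of the available improvement.

**Theorem II.3.** Let $w\equiv1$ and $\delta=1/10$. For every $\epsilon>0$, there are a one-layer, one-head LM with linear logits on three tokens and a reward $r_t=r(y_t)$ such that, for large $m$,
$$\mathbb E_{q^{\rm best}}r-\mathbb E_Qr\le\epsilon m,\qquad R(\log n)-\mathbb E_Qr\ge m/40 .$$

Theorems II.1 and II.2 are proved in Section V, and Theorem II.3 in Appendix B.

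### D. Our contributions towards (Q2)

**Theorem II.4.**

(i) Under Assumptions II.1 and II.2, $G_m=O(\ell_m+\log m)$. If $\delta$ is unsaturated, then also $D_m=O(\ell_m+\log m)$.

(ii) Let $w_i=(1+i)^{-\alpha}$ with $\alpha\ge0$. There are a one-layer, one-head LM, a local reward and an unsaturated $\delta$ for which each of $G_m$, $D_m$ and $D_m^*$ has order
$$\ell_m+\log m\ \asymp\ \begin{cases}m,&0\le\alpha<1,\\ m/\log m,&\alpha=1,\\ m^{2-\alpha},&1<\alpha<2,\\ \log m,&\alpha\ge2.\end{cases}$$

Part (i) is proved in Section IV and part (ii) in Section VI. Part (i) rests on a bound that assumes nothing about the architecture. Define the memory of the LM and of the reward by
$$M_Q=\max\left|\log\frac{Q(z\mid x)}{Q(z\mid x')}\right|,\qquad M_r=\max\Big|\sum_{t>k}\big(r_t(xz)-r_t(x'z)\big)\Big|.$$
Both maxima are over cuts $k$, prefixes $x,x'\in V^k$ and suffixes $z\in V^{m-k}$.

**Theorem II.5.** For all $Q$ and $r$, all $m\ge1$ and all $n\ge2$,
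$$R(\log n)-\mathbb E_{q^{\rm best}}r\ \le\ 2+3M_r+\frac{2M_Q+2\log(2m)}{\log n}\,\big(R(\log n)-\mathbb E_Qr\big).$$

**Remark II.1.** No rule that selects one of $n$ samples earns more reward than best-of-$n$. Our lower bounds on $G_m$ therefore hold for all such rules.

## III. A Finite-Length Bound for Arbitrary LMs

In this section we prove Theorem II.5. The main step is a converse to the Chernoff bound.

**Lemma III.1.** For every $\Delta\ge0$,
$$Q\big(r\ge R(\Delta)-1-3M_r\big)\ge\frac{e^{-\Delta-2M_Q}}{4m}.$$

*Proof.* Put $s=R(\Delta)-1-3M_r$. We may assume $Q(r\ge s)<1/2$. The probability $q_\gamma(r\ge s)$ is continuous in $\gamma$ and tends to $1$. Choose $\gamma>0$ for which it equals $1/2$.

Take $y,y'$ with $r(y)<s\le r(y')$, and form the spliced responses
$$x^k=y'_{\le k}\,y_{>k},\qquad \bar x^k=y_{\le k}\,y'_{>k},\qquad 0\le k\le m.$$
Since $x^0=y$ and $x^m=y'$, there is a first $k\ge1$ with $r(x^k)\ge s$. The responses $x^{k-1}$ and $x^k$ differ only at position $k$, so
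$$s\le r(x^k)\le s+1+M_r.$$
Exchanging the two suffixes leaves the factors of the two prefixes unchanged. Hence
$$q_\gamma(y)\,q_\gamma(y')\le e^{2M_Q+2\gamma M_r}\,q_\gamma(x^k)\,q_\gamma(\bar x^k).$$
The triple $(k,x^k,\bar x^k)$ determines $(y,y')$. Summing over all such pairs gives
$$\frac14\le m\,e^{2M_Q+2\gamma M_r}\,q_\gamma(s\le r\le s+1+M_r)\le m\,e^{2M_Q+\gamma R(\Delta)-\Lambda(\gamma)}\,Q(r\ge s).$$
Finally, $\gamma R(\Delta)-\Lambda(\gamma)\le\Delta$ by (2). ∎

*Proof of Theorem II.5.* Let $E=2M_Q+2\log(2m)$. If $E>\log n$, the claim follows from $\mathbb E_{q^{\rm best}}r\ge\mathbb E_Qr$.

Otherwise apply Lemma III.1 with $\Delta=\log n-E$. The event in the lemma has probability at least $m/n$, so all $n$ samples miss it with probability at most $e^{-m}$. As $0\le r\le m$,
$$\mathbb E_{q^{\rm best}}r\ge R(\log n-E)-2-3M_r .$$
By concavity, $R(\log n)-R(\log n-E)\le(E/\log n)\,(R(\log n)-R(0))$. ∎

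## IV. The Memory of an Attention Network

Influence crosses a cut through at most one attention step per layer. The next lemma turns this into a bound on the memory.

**Lemma IV.1.** Under Assumptions II.1 and II.2, $M_Q+M_r\le C(1+\ell_m)$.

*Proof.* Take two responses that agree after position $k$, and let $\varepsilon^j_t$ be the distance between their states $h^j_t$. Divide the numerator and denominator in (1) by $W_t$. Both become averages of bounded Lipschitz functions, and the denominator is bounded away from zero. Therefore
$$\varepsilon^j_t\le C\Big(\varepsilon^{j-1}_t+\sum_{i=0}^t\frac{w_i}{W_t}\,\varepsilon^{j-1}_{t-i}\Big). \tag{4}$$

Let $X,X_1,X_2,\dots$ be i.i.d. with $\mathbb P(X=i)=w_i/W_m$ for $0\le i\le m$. For integers $l$, put $\phi_j(l)=\mathbb P(X_1+\dots+X_j\ge l)$. We claim that
$$\varepsilon^j_t\le C_j\,\phi_j(t-k),\qquad 0\le t\le m.$$
This holds for $j=0$, since $\phi_0(t-k)=\mathbf 1\{t\le k\}$. For the inductive step, note that $\phi_{j-1}(t-k-i)$ is nondecreasing in $i$. Hence
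$$\sum_{i=0}^t\frac{w_i}{W_t}\phi_{j-1}(t-k-i)=\mathbb E\big[\phi_{j-1}(t-k-X)\mid X\le t\big]\le\mathbb E\,\phi_{j-1}(t-k-X)=\phi_j(t-k).$$
Since also $\phi_{j-1}\le\phi_j$, the claim follows from (4).

The logarithm of the softmax is Lipschitz, so
$$M_Q\le C\sum_{l\ge0}\phi_H(l)=C(1+H\ell_m).$$
The same argument applies to a reward network. For a local reward, $M_r=O(1)$. ∎

*Proof of Theorem II.4(i).* The bound on $G_m$ follows from Theorem II.5 and Lemma IV.1, because $R\le m$ and $\log n\ge m\delta$.

Let $\delta$ be unsaturated. We have $\Lambda(\beta)=\beta R(\log n)-\log n$, so (2) gives, as in [1, Lemma 2],
$$D_m=d_{KL}(q^{\rm best},Q)-\log n+\beta G_m\le\beta G_m .$$
Applying (2) to the point mass at a maximizer $y^*$ of $r$ gives
$$\beta\,\big(\max r-R(\log n)\big)\le-\log Q(y^*).$$
The right side is $O(m)$ because the logits are bounded. Thus $\beta=O(1)$. ∎

## V. Separating the KL-Constrained RL and Best-of-$n$ Solutions

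Our lower bounds on $G_m$ use the union bound
$$\mathbb E_{q^{\rm best}}r\le s+mn\,Q(r\ge s),\qquad s\ge0. \tag{5}$$
The next lemma, proved in Appendix A, converts them into lower bounds on the divergence.

**Lemma V.1.** If $Q(r\ge s)\le\Gamma\,Q(r>s)+1/n$ for every value $s$ of $r$, then
$$D_m^*\ge\delta G_m-2\log(2+\Gamma).$$
In particular, $D_m^*\ge\delta G_m-O(\log m)$ when $\delta$ is unsaturated, the LM has one layer with $g=0$, and every response of non-maximal reward can be strictly improved by changing one token.

*Proof of Theorem II.2.*

**Step 1: repetition reinforces itself.** For $o\in\{a,b\}$, let
$$\psi_o(u)=\frac{P_{oo}e^{\lambda u}}{P_{oo}e^{\lambda u}+1-P_{oo}},\qquad p_o=\psi_o(1).$$
Then $p_b<p_a<1$, and $(\log\psi_o)'=\lambda(1-\psi_o)\ge\lambda(1-p_a)$ on $[0,1]$.

Say that position $t$ has *type $o$* if $y_{t-1}=y_t=o$. For such a position, let
$$f_t=\tfrac1m\,\#\{1\le s<t:\ y_s\ne o\}.$$
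We have $Q(y_t\mid y_{<t})\le\psi_o(u_{t-1}(o))\le p_o$. When $mw_m/W_m\ge\rho$, we also have $1-u_{t-1}(o)\ge\rho f_t$. In that case, with $\kappa=\lambda\rho(1-p_a)$,
$$Q(y_t\mid y_{<t})\le p_o\,e^{-\kappa f_t}. \tag{6}$$
Since $w_t/W_t\le1/(t+1)$, the two constant responses satisfy
$$\log Q(a^m)=m\log p_a+O(\log m),\qquad \log Q(b^m)=m\log p_b. \tag{7}$$

**Step 2: the reward and the budget.** Put
$$d=\log\frac{p_a}{p_b},\qquad \delta=-\frac12\log(p_ap_b),\qquad c_1=\min\Big\{\frac d{40},\frac\kappa{10}\Big\}.$$
Give reward $1$ to positions of type $b$, reward $1-x$ to positions of type $a$, and reward $0$ to all others. Let $N_b,N_a,N_0$ count these three kinds of position, so that $r=m-xN_a-N_0$. Set
$$\gamma=d/x,\qquad L=\gamma+\log p_b,\qquad \eta=\log(1+|V|e^{-L/2}).$$
Fix $x\in(0,1/10]$ so small that $L\ge\gamma/2$ and $\eta\le c_1/3$.

By (6), a position of type $a$ or $b$ contributes at most $L-\kappa f_t$ to $\log Q+\gamma r$. Every other position contributes at most $0$. Each pair consisting of a type-$a$ and a type-$b$ position adds $1/m$ to $f_t$ at the later of the two. Hence
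$$\log Q(y)+\gamma r(y)\le L(m-N_0)-\kappa N_aN_b/m. \tag{8}$$
Given the previous token, at most one choice of the next token does not increase $N_0$. Summing token by token gives
$$\sum_y e^{-LN_0/2}\le e^{\eta m}. \tag{9}$$

Without its last term, (8) holds for every $m$. It gives $\Lambda(\gamma)\le(L+\eta)m$. Since $\delta+\log p_b=-d/2$, we obtain from (2) that
$$R(\log n)\le m-m(d/2-\eta)/\gamma+o(1).$$
As $\max r=m$ and $\eta<d/2$, the budget $\delta$ is unsaturated.

**Step 3: the optimal reward.** By (7), the equal mixture of the point masses at $a^m$ and $b^m$ has divergence at most $m\delta+O(\log m)$ from $Q$. Moving mass $O(m^{-1}\log m)$ to $a^m$ makes it feasible. Thus
$$R(\log n)\ge(1-x/2)m-O(\log m). \tag{10}$$

**Step 4: the best-of-$n$ reward.** Let $\zeta=c_1/(3d)\le1/120$ and $s=\big(1-(\tfrac12+\zeta)x\big)m$. Then $Lm-\gamma s=-m\delta+c_1m/3$, so (8) becomes
$$\log Q(y)\le-m\delta+\frac{c_1m}3-\frac{LN_0}2-E(y),\qquad E(y)=\gamma(r-s)+\frac{LN_0}2+\frac{\kappa N_aN_b}m .$$
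Suppose $r(y)\ge s$. Then $N_a\le0.6m$ and $N_0\le0.1m$, so $N_b\ge0.3m$. If $N_a\ge0.4m$, then $E(y)\ge\kappa m/10$. If $N_a<0.4m$, then
$$E(y)\ge\frac\gamma4(r-s+N_0)=\frac d4\Big((\tfrac12+\zeta)m-N_a\Big)\ge\frac{dm}{40}.$$
In both cases $E(y)\ge c_1m$. By (9),
$$Q(r\ge s)\le e^{-m\delta-c_1m/3}.$$
Now (5) and (10) give $G_m\ge\zeta xm-O(\log m)$.

Changing the first token other than $b$ into $b$ raises the reward by at least $x$. Lemma V.1 therefore gives $D^*_m\ge cm$. ∎

**Remark V.1.** The bound on $G_m$ used only (6) and (7). It holds for any LM, of any depth, in which two tokens reinforce their own repetition in this sense.

*Proof of Theorem II.1.* Since $w$ is nonincreasing and $W$ is nondecreasing,
$$\frac m2\cdot\frac{mw_m}{W_m}\le\ell_m\le\sum_{i=1}^m\frac{iw_i}{W_i}.$$
So (a) and (b) are equivalent. Theorem II.4(i) shows that (a) implies (c) and (d). If (b) fails, then $mw_m/W_m\ge\rho$ for some $\rho>0$ and infinitely many $m$, and Theorem II.2 shows that (c) and (d) both fail. ∎

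## VI. Sharp Rates for Power-Law Kernels

In this section we prove Theorem II.4(ii). By part (i), it suffices to bound $G_m$ and $D_m^*$ from below. For $\alpha<1$ we have $mw_m/W_m\to1-\alpha$, so Theorem II.2 applies. For $\alpha\ge2$, independent fair bits suffice (Appendix D).

Now let $1\le\alpha<2$, so that $\ell_m\asymp m^{2-\alpha}/W_m=o(m)$. The counting bound (9) loses a factor $e^{\eta m}$ and is too crude at this scale. We instead construct an LM for which a marginal of one tilt is exactly an Ising model, and use the following lemma.

**Lemma VI.1.** Let $1\le\alpha<2$. There are $K,c>0$ such that the following holds for large $m$. If
$$\mu(\sigma)\propto\exp\Big(-\sum_{s<t}J_{st}\mathbf 1\{\sigma_s\ne\sigma_t\}\Big),\qquad \sigma\in\{0,1\}^m,\qquad J_{st}\ge\frac{K(t-s)^{-\alpha}}{W_m},$$
then $\mu\big(0.1m<\sum_t\sigma_t<0.9m\big)\le e^{-c\ell_m}$.

For $1<\alpha<2$, estimates of this kind are known for long-range percolation and for Dyson's chain [16]–[18]. Appendix C gives a proof that also covers $\alpha=1$, where the couplings vanish as $m$ grows.

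**The LM.** Take $V=\{0,1\}^2$, write $y_t=(\sigma_t,\tau_t)$, and let $r_t=0.9\sigma_t+0.1\tau_t$. With $K$ from Lemma VI.1, put $\gamma=10(K+2)$ and $\delta=\gamma/2$. At step $t$, the LM draws $\sigma_t=1$ with probability $1/(1+e^{0.9\gamma})$, independently of the past. It then draws $\tau_t=1$ with probability
$$\frac{e^{K+1-K\xi_t}-1}{e^{K+2}-1},\qquad\text{where}\quad \xi_t=\sum_{s=1}^{t-1}\frac{w_{t-1-s}}{W_{t-1}}\mathbf 1\{\sigma_s\ne\sigma_t\}\in[0,1].$$
This probability is a smooth function of $\xi_t$, bounded away from $0$ and $1$. One head with $g=0$ computes $\xi_t$ for both values of $\sigma_t$. So Assumption II.1 holds.

**The tilt.** For either value of $\sigma_t$,
$$\sum_{\tau_t}Q(y_t\mid y_{<t})\,e^{\gamma r_t}=\frac{e^{K+1-K\xi_t}}{1+e^{-0.9\gamma}}.$$
Hence the $\sigma$-marginal of $q_\gamma$ is the measure $\mu$ of Lemma VI.1, with $J_{st}=K(t-s)^{-\alpha}/W_{t-1}$. Its normalizing sum lies in $[1,2^m]$, so $0\le\Lambda(\gamma)\le(K+1+\log2)m$. For large $m$ we obtain
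$$s_*:=\frac{\log n+\Lambda(\gamma)}\gamma\in[0.5m,\,0.6m].$$
By (2), $R(\log n)\le s_*$. As $\max r=m$, the budget $\delta$ is unsaturated.

Let $A_-=\{\sum_t\sigma_t\le0.1m\}$ and $A_+=\{\sum_t\sigma_t\ge0.9m\}$. Then $r\le0.19m$ on $A_-$ and $r\ge0.81m$ on $A_+$. Write $B=c\ell_m$ for the exponent in Lemma VI.1.

**The optimal reward.** By spin symmetry and Lemma VI.1, $q_\gamma(A_\pm)\ge1/3$ for large $m$. Some mixture $\pi$ of $q_\gamma(\cdot\mid A_-)$ and $q_\gamma(\cdot\mid A_+)$ has mean reward $s_*-(\log3)/\gamma$. It satisfies $\pi\le3q_\gamma$, so (2) gives
$$d_{KL}(\pi,Q)\le\log3+\gamma\,\mathbb E_\pi r-\Lambda(\gamma)=\log n.$$
Thus $R(\log n)\ge s_*-1$.

**The best-of-$n$ reward.** Let $s=s_*-B/(2\gamma)$, which lies in $[0.4m,0.6m]$ for large $m$. The event $\{r\ge s\}$ is disjoint from $A_-$. Splitting it according to whether $A_+$ occurs,
$$Q(r\ge s)=\mathbb E_{q_\gamma}\big[e^{\Lambda(\gamma)-\gamma r}\mathbf 1\{r\ge s\}\big]\le e^{\Lambda(\gamma)-\gamma s}\big(e^{-B}+e^{-\gamma m/5}\big)\le\frac{2e^{-B/2}}n .$$
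By (5), $\mathbb E_{q^{\rm best}}r\le s+o(1)$. Hence $G_m\ge B/(2\gamma)-2=\Omega(\ell_m)$. Since $\ell_m/\log m\to\infty$, Lemma V.1 gives $D_m^*=\Omega(\ell_m)$. ∎

## VII. Conclusions

For transformers with fixed weights, best-of-$n$ and KL-constrained RL are guaranteed to agree asymptotically exactly when the mean attention distance is sublinear. That distance, plus $\log m$, bounds their divergence, and the bound is sharp for every power-law bias. For full attention, any explanation of the success of best-of-$n$ must therefore use further properties of the trained weights, the reward, or the range of $n$.

Our results are worst-case statements in the regime $n=e^{m\delta}$ of [1], [2], so they do not conflict with experiments at small $n$. The constants in the upper bound can grow quickly with the depth and the size of the weights. Unlike [2], we require positive next-token probabilities, as a softmax provides. The construction for $1\le\alpha<2$ uses a smooth nonlinear output map, and we do not know whether linear logits attain those rates.

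## References

[1] J. Q. Yang, S. Salamatian, Z. Sun, A. T. Suresh, and A. Beirami, "Asymptotics of language model alignment," arXiv:2404.01730, 2024.

[2] H. Balasundaram and V. A. Rameshwar, "The asymptotics of language model alignment with memory," arXiv:2610.01828, 2026.

[3] A. Beirami et al., "Theoretical guarantees on the best-of-n alignment policy," arXiv:2401.01879, 2024.

[4] L. Gui, C. Gârbacea, and V. Veitch, "BoNBoN alignment for large language models and the sweetness of best-of-n sampling," arXiv:2406.00832, 2024.

[5] L. Monteiro Paes, N. Mackraz, B.-J. Theobald, and F. Danieli, "Theoretical limits of language model alignment," arXiv:2605.07105, 2026.

[6] Y. Mroueh, "Information theoretic guarantees for policy alignment in large language models," arXiv:2406.05883, 2024.

[7] H. Touchette, "Equivalence and nonequivalence of ensembles: Thermodynamic, macrostate, and measure levels," arXiv:1403.6608, 2014.

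[8] M. E. Ildiz, Y. Huang, Y. Li, A. S. Rawat, and S. Oymak, "From self-attention to Markov models: Unveiling the dynamics of generative transformers," ICML, 2024.

[9] K. Blumer, D.-C. Juan, J. Kleinberg, R. Kumar, C. Rashtchian, and A. Tomkins, "Asymptotic behavior of transformers," arXiv:2610.19358, 2026.

[10] S. Franchini, "Large deviations for generalized Polya urns with arbitrary urn function," *Stochastic Process. Appl.*, 2017.

[11] A. Budhiraja, A. Waterbury, and P. Zoubouloglou, "Large deviations for empirical measures of self-interacting Markov chains," arXiv:2304.01384, 2023.

[12] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific J. Math.*, 1959.

[13] F. J. Dyson, "Existence of a phase-transition in a one-dimensional Ising ferromagnet," *Comm. Math. Phys.*, 1969.

[14] O. Press, N. A. Smith, and M. Lewis, "Train short, test long: Attention with linear biases enables input length extrapolation," ICLR, 2022.

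[15] T.-C. Chi, T.-H. Fan, P. J. Ramadge, and A. I. Rudnicky, "KERPLE: Kernelized relative positional embedding for length extrapolation," NeurIPS, 2022.

[16] M. Biskup, "On the scaling of the chemical distance in long-range percolation models," *Ann. Probab.*, 2004.

[17] M. Cassandro, I. Merola, and P. Picco, "Phase separation for the long range one-dimensional Ising model," arXiv:1611.02310, 2016.

[18] J. Jorritsma, J. Komjáthy, and D. Mitsche, "Large deviations of the giant in supercritical kernel-based spatial random graphs," arXiv:2404.02984, 2024.

[19] G. Grimmett, *The Random-Cluster Model*. Springer, 2006.

## Appendix A. Proof of Lemma V.1

Let $T(y)=Q(r\ge r(y))$. Under $Q$, the variable $T$ stochastically dominates a uniform variable on $[0,1]$. Hence
$$\mathbb E_Q(1+nT)^{-2}\le\int_0^1(1+nu)^{-2}\,du\le\frac1n.$$
A fresh sample strictly beats $n$ others with probability at most $1/(n+1)$, so the hypothesis gives $\mathbb E_{q^{\rm best}}T\le(\Gamma+1)/n$. Apply the Donsker–Varadhan inequality $d_{KL}(\pi,Q)\ge\mathbb E_\pi f-\log\mathbb E_Qe^f$ with $f=-2\log(1+nT)$, and then Jensen's inequality. This yields
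$$d_{KL}(q^{\rm best},Q)\ge\log n-2\log(2+\Gamma). \tag{11}$$

Let $q^*$ attain $R(\log n)$, and put $\pi=(1-G_m/m)\,q^*+(G_m/m)\,Q$. Since $0\le r\le m$, we have $\mathbb E_\pi r\ge\mathbb E_{q^{\rm best}}r$. By convexity, $d_{KL}(\pi,Q)\le\log n-\delta G_m$. Applying (2) to $\pi$ gives, for every $\gamma\ge0$,
$$\Lambda(\gamma)-\gamma\,\mathbb E_{q^{\rm best}}r\ge-\log n+\delta G_m .$$
Adding (11) and applying (2) to $q^{\rm best}$ proves the first claim.

For the second claim, unsaturation gives $Q(r=\max r)<1/n$ for large $m$. For $s<\max r$, map each response of reward $s$ to a strictly better one that differs in one token. This map is at most $|V|m$-to-one. Changing the token at position $i$ changes $u_t$, for $t>i$, by $O(w_{t-i}/W_t)=O(1/(t-i))$. So it changes $\log Q$ by $O(\log m)$. Thus $Q(r=s)\le m^{C}Q(r>s)$, and we may take $\Gamma=1+m^C$. ∎

## Appendix B. Proof of Theorem II.3

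We may assume $\epsilon\le0.01$. Let $V=\{0,+,-\}$, with rewards $3/4$, $1$ and $0$ respectively. Put $\theta=\epsilon/2$ and $u_t(o)=\#\{1\le s\le t:y_s=o\}/(t+1)$. For a constant $K$, large in terms of $\epsilon$, use the logits
$$z(0)=K\big(\theta-u_t(+)\big),\qquad z(+)=-Ku_t(0),\qquad z(-)=0 .$$
Let $N_o$ count the occurrences of token $o$ in the response.

*Best-of-$n$.* Once one of the tokens $0,+$ has appeared at least $\epsilon m$ times, the other has conditional probability at most $e^{-K\theta}$ at every later step. Hence
$$Q(N_0\ge2\epsilon m,\ N_+\ge2\epsilon m)\le3^me^{-K\theta\epsilon m}\le e^{-m}.$$
If $r\ge(3/4+\epsilon/2)m$, then $N_+\ge2\epsilon m$. If in addition $N_0<2\epsilon m$, then $N_+\ge0.74m$. The token $+$ always has conditional probability at most $1/2$, so the Azuma–Hoeffding inequality gives $Q(N_+\ge0.74m)\le e^{-0.11m}$. By (5),
$$\mathbb E_{q^{\rm best}}r\le(3/4+\epsilon/2)m+o(1).$$

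*KL-constrained RL.* The two constant responses satisfy
$$-\log Q(0^m)\le2me^{-K\theta},\qquad -\log Q(+^m)\le m(\log2+e^{-K\theta})+O(1).$$
Since $(\log2)/8<0.09$, their mixture with weights $7/8$ and $1/8$ is feasible for large $m$. Thus $R(\log n)\ge(3/4+1/32)m$, and $R(\log n)-\mathbb E_Qr\ge G_m\ge m/40$.

*The reference LM.* While $u_t(+)\le\theta/2$, the next token differs from $0$ with probability at most $p=2e^{-K\theta/2}$. Up to the first violation of this condition, we may therefore dominate the indicators $\mathbf 1\{y_t\ne0\}$ by i.i.d. Bernoulli($p$) variables. By the maximal ergodic inequality, the running averages of these variables ever exceed $\theta/2$ with probability at most $2p/\theta$. If they never do, there is no violation. Hence
$$\mathbb E_Qr\ge\tfrac34\,m\,(1-p-2p/\theta)\ge(3/4-\epsilon/4)m.$$
Together with the bound on best-of-$n$, this proves the theorem. ∎

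## Appendix C. Proof of Lemma VI.1

Write $W=W_m$ and $K=6\theta$, where $\theta$ will be a large constant. An edge has *intensity* $\lambda$ if it is present with probability $1-e^{-\lambda}$.

**Reduction to percolation.** We use two standard facts [19, Chapters 1 and 3]. First, $\mu$ can be coupled with the random-cluster graph with cluster weight $2$ and edge parameters $p_{st}=1-e^{-J_{st}}$ so that $\sigma$ is constant on each component. Second, given all other edges of this graph, $\{s,t\}$ is present with probability at least
$$\frac{p_{st}}{2-p_{st}}=1-\frac2{1+e^{J_{st}}}\ge1-e^{-J_{st}/2}.$$
So the graph stochastically dominates one with independent edges of intensity $3\theta|s-t|^{-\alpha}/W$. It suffices to show that the latter has a component of size at least $0.9m$, except with probability $e^{-c\ell_m}$.

Since $\sum_{j:2^j>i}2^{-j\alpha}\le2i^{-\alpha}$, this graph contains the union of the following independent edge sets.

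- For $1\le j\le\log_2m$, the set $\mathcal E_j$ has intensity $\theta2^{-j\alpha}/W$ on pairs at distance less than $2^j$.
- The set $\mathcal E_*$ has intensity $\theta m^{-\alpha}/W$ on all pairs.

**A merging round.** Start with at most $N$ disjoint connected sets of vertices, called pieces. Reveal fresh edges between them, so that they merge into groups. Discard the groups of size less than $S$, and let the others be the new pieces.

Suppose that whenever at least $\epsilon m$ vertices are partitioned into parts of size less than $S$, the total fresh intensity between different parts is at least $\Phi$. Then
$$\mathbb P(\text{at least }\epsilon m\text{ vertices are discarded})\le3^Ne^{-\Phi/2}. \tag{12}$$
Indeed, on this event the discarded groups can be colored red and blue so that the intensity between the colors is at least $\Phi/2$, since a random coloring achieves this on average. No fresh edge joins the two colors. A union bound over the labelings of the pieces as red, blue or neither gives (12).

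If $S\le\epsilon2^j/4$, then $\mathcal E_j$ contributes to $\Phi$ at least
$$\frac{\theta\,\epsilon^2\,m\,2^{j(1-\alpha)}}{8W}. \tag{13}$$
To see this, let $U$ be the partitioned set, and cut $\{1,\dots,m\}$ into at most $2m/2^j$ intervals of length at most $2^j$. By Cauchy–Schwarz, at least $|U|\epsilon2^j/2$ ordered pairs from $U$ lie in a common interval. At most $|U|S$ ordered pairs lie in a common part. This leaves at least $\epsilon^2m2^j/8$ unordered pairs in a common interval and in different parts, which gives (13).

**The case $\alpha=1$.** Start from singletons, and take $\epsilon=1/20$ and $S=\sqrt m$. In one round, reveal all $\mathcal E_j$ with $80\sqrt m\le2^j\le m$. For large $m$ there are at least $W/4$ of them, so $\Phi\ge\theta m/12800$. If $\theta$ is large, the bound (12) is at most $e^{-m}$. Outside this event, at most $\sqrt m$ pieces remain, and they cover at least $0.95m$ vertices.

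**The case $1<\alpha<2$.** Now $W\le W_\infty<\infty$. Put
$$a=\min\Big\{\frac{2-\alpha}3,\frac{\alpha-1}2\Big\},\qquad \eta=\frac{1-2^{-a}}{40},\qquad \epsilon_j=\eta\big(2^{-aj}+(2^j/m)^a\big),\qquad S_j=\frac{\epsilon_j2^j}4 .$$
Then $S_0\le1$ and $\sum_{j\le\log_2m}\epsilon_j\le1/20$. Start from singletons. In round $j=1,\dots,\lfloor\log_2m\rfloor$, reveal $\mathcal E_j$ and use the parameters $\epsilon_j,S_j$.

The pieces entering round $j$ have size at least $S_{j-1}$, so we may take $N=8m2^{-j(1-a)}/\eta$. By (13) and the choice of $a$,
$$\Phi\ge\frac{\theta\eta^2}{8W}\big(m2^{-j(1-a)}+m^{2-\alpha}\big).$$
For $\theta\ge256W_\infty/\eta^3$ this gives $\Phi/2\ge2N+m^{2-\alpha}$. Each round therefore fails with probability at most $e^{-m^{2-\alpha}}$. If none fails, the final pieces have size $\Omega(m)$, so there are $O(1)$ of them, and they cover at least $0.95m$ vertices.

**The last round.** In both cases, $N=o(\ell_m)$ pieces cover at least $0.95m$ vertices. Reveal $\mathcal E_*$, with $\epsilon=0.95$ and $S=0.9m$. A partition of at least $0.95m$ vertices into parts of size less than $0.9m$ separates at least $m^2/50$ pairs. Hence $\Phi\ge\theta m^{2-\alpha}/(50W)=\Omega(\ell_m)$. By (12), a group of size at least $0.9m$ remains, except with probability $e^{-\Omega(\ell_m)}$. Adding the failure probabilities completes the proof. ∎

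## Appendix D. Proof of Theorem II.4(ii) for $\alpha\ge2$

Here $\ell_m=O(\log m)$. Let the tokens be independent fair bits, with $r_t=y_t$ and $\delta=1/10$. Let $I(x)$ be the divergence of Bernoulli($x$) from Bernoulli($1/2$). Then $R:=R(\log n)$ satisfies $mI(R/m)=\log n$. For large $m$ we have $R/m\in[0.7,0.75]$, so $\delta$ is unsaturated and $\beta=I'(R/m)\ge\log(7/3)$.

Stirling's formula and a geometric series give $Q(r\ge mx)\le Cm^{-1/2}e^{-mI(x)}$ for $x\in[0.6,0.8]$. Put $s=R-\frac14\log m$. Since $I'\le\log3<2$ on $[0.6,0.75]$, we get $nQ(r\ge s)\to0$. The Chernoff bound gives $nQ(r\ge R+t)\le e^{-\beta t}$ for $t\ge0$. Therefore
$$\mathbb E_{q^{\rm best}}r\le s+o(\log m)+1/\beta,$$
and $G_m=\Omega(\log m)$.

For integers $k\le0.8m$ we have $Q(r=k)\le5Q(r=k+1)$, and $Q(r>0.8m)\le1/n$. Lemma V.1 applies with $\Gamma=6$ and gives $D^*_m=\Omega(\log m)$. ∎
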